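# The Price of Interpolation for General Model Classes

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how much accuracy can be lost by fitting noiseless i.i.d. data with an arbitrary interpolant from the model class. In the uniform norm, no power of $n$ is lost. For every compact class and every sampling measure, if some estimator attains the rate $n^{-\beta}$ stably, then every interpolant attains $n^{-\beta}\exp(O(\sqrt{\log n}))$. The extra factor is necessary. For sums of $d\ge3$ univariate $C^s$ functions it equals $\exp((1+o(1))\sqrt{2s\log(d-1)\log n})$. For functions with bounded mixed derivatives, our general bound is attained including the constant in the exponent. Hence uniform random points are not worst-case optimal up to logarithmic factors for these classical classes. In $L^q$ with $q<\infty$, interpolation can lose a power of $n$, and we find the sharp exponent.**

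***Index Terms*—Additive models, interpolation, metric entropy, mixed smoothness, random information, sampling numbers.**

## I. Introduction

The simplest way to learn a function from noiseless random samples is to return any member of the model class that fits the data. Parhi and Adcock [1] bound the $L^2$-error of this strategy by $n^{-\alpha/(2\alpha+1)}$ for star-shaped classes whose $L^\infty$-entropy numbers decay like $n^{-\alpha}$. This is the familiar rate of regression with noise [2]. They observe that much faster rates are possible without noise, and they ask for an understanding of this gap.

Entropy numbers alone cannot determine the faster rates, since Sobolev balls with the same entropy can have different averaged sampling numbers [3]. A basic question remains. *When a fast rate is possible, does every interpolant attain it?*

In this paper we answer this question for general model classes, taking as the benchmark all estimators that tolerate small perturbations of the target function. The answer depends on the norm in which the error is measured.

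### A. Main Contributions

Let $\Omega\subset\mathbb R^d$ be compact and let $\mu$ be a Borel probability measure on $\Omega$. We write $\|\cdot\|_q$ for the $L^q_\mu$-norm if $1\le q<\infty$ and for the supremum norm if $q=\infty$. The corresponding unit ball of Borel functions is $B_q$. A *model class* is a nonempty compact set $\mathcal F\subset C(\Omega)$, normalized so that $\mathcal F\subset B_\infty$.

The data sites $x_1,\dots,x_n$ are drawn i.i.d. from $\mu$. The *averaged sampling number* of a set $\mathcal G$ of functions is

$$s_n^{\rm ave}(\mathcal G)_{L^q}:=\inf_{\widehat f}\sup_{f_0\in\mathcal G}\mathbf E\|f_0-\widehat f\|_q,$$

where $\widehat f$ ranges over the measurable functions of the data $(x_i,f_0(x_i))_{i\le n}$. We compare it with the error of the worst interpolant,

$$s_n^{\rm int}(\mathcal F)_{L^q}:=\sup_{f_0\in\mathcal F}\mathbf E\sup\{\|f-f_0\|_q:\ f\in\mathcal F,\ f(x_i)=f_0(x_i)\text{ for all }i\}.$$

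Exact data can carry information in arbitrarily remote digits. To exclude this, we require the competing estimator to work on a neighborhood of $\mathcal F$. We say that $\mathcal F$ has *stable rate $\beta$ in $L^q$* if

$$s_n^{\rm ave}(\mathcal F+n^{-\beta}B_q)_{L^q}\le n^{-\beta+o(1)}.$$

Our first result, proved in Section III-A, assumes no convexity or smoothness.

**Theorem 1.** *Let $\mathc F$ be a model class, $\beta>0$, $D,\Lambda\ge1$ and $n\ge3$. Suppose that for every $\eta\in[n^{-\beta},1]$,*

$$s_m^{\rm ave}(\mathcal F+\eta B_\infty)_{L^\infty}\le\Lambda\eta\qquad\text{for }m=\lceil D\eta^{-1/\beta}\rceil.\tag{1}$$

*Then, with $C_\beta$ depending only on $\beta$,*

$$s_n^{\rm int}(\mathcal F)_{L^\infty}\le C_\beta\Lambda^2\Big(\frac{D\log n}{n}\Big)^{\beta}\exp\sqrt{2\beta\log(24\Lambda)\log n}.\tag{2}$$

The number $\Lambda$ plays the role of a Lebesgue constant. Taking $D=1$ and $\Lambda=n^{o(1)}$ gives the following.

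**Corollary 2.** *If $\mathcal F$ has stable rate $\beta$ in $L^\infty$, then $s_n^{\rm int}(\mathcal F)_{L^\infty}\le n^{-\beta+o(1)}$.*

The last factor in (2) occurs for two classical model classes. Let $\mu$ be uniform on $[0,1]^d$ and write $x=(x^{(1)},\dots,x^{(d)})$.

- The *additive model* $\mathcal A^s_d$, $s>0$, consists of the functions $\sum_{j}f_j(x^{(j)})$ with $\|f_j\|_{C^s[0,1]}\le1/d$ (see [4]). Here $C^s=C^{k,s-k}$ with $k=\lceil s\rceil-1$.
- The *mixed smoothness class* $\mathcal M^r_d$, $r\in\mathbb N$, is the uniform closure of the smooth $f$ with $\|\partial^\gamma f\|_\infty\le1$ for all $\gamma\in\{0,\dots,r\}^d$ (see [5]).

**Theorem 3.** *As $n\to\infty$,*

$$s_n^{\rm int}(\mathcal A^s_d)_{L^\infty}=n^{-s}\exp\Big((1+o(1))\sqrt{2s\log(d-1)\log n}\Big),\qquad d\ge3,\tag{3}$$

$$s_n^{\rm int}(\mathcal M^r_d)_{L^\infty}=n^{-r}\exp\Big((1+o(1))\sqrt{r(d-1)\log n\log\log n}\Big),\qquad d\ge2.\tag{4}$$

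*In contrast, the averaged sampling numbers of these classes in $L^\infty$ are $n^{-s}$ and $n^{-r}$, respectively, up to powers of $\log n$.*

We prove this in Section IV. The upper bound in (4) is an instance of (2), so the constant $2$ under the square root in (2) cannot be reduced.

**Remark 4.** For a convex, symmetric class, put

$$\varrho_n:=\sup\{\|f\|_\infty:\ f\in\mathcal F,\ f(x_1)=\dots=f(x_n)=0\}.$$

Then $\mathbf E\varrho_n\le s_n^{\rm int}(\mathcal F)_{L^\infty}\le2\mathbf E\varrho_n$, and every algorithm using these sites has worst-case error at least $\varrho_n$. Thus (3) and (4) also give the expected worst-case error of the *best* algorithm based on i.i.d. points. Points on the coordinate axes and sparse grids [5] achieve $n^{-s}$ and $n^{-r}$, respectively, up to logarithms.

For $q<\infty$ the analogue of Corollary 2 fails. Let $\varepsilon_n(\mathcal F)_{L^\infty}$ be the infimum of the radii for which $2^n$ balls of $C(\Omega)$ cover $\mathcal F$. The next theorem is proved in Section III-B.

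**Theorem 5.** *Let $1\le q<\infty$ and $\alpha,\beta>1/q$. If $\varepsilon_n(\mathcal F)_{L^\infty}\lesssim n^{-\alpha}$ and $\mathcal F$ has stable rate $\beta$ in $L^q$, then*

$$s_n^{\rm int}(\mathcal F)_{L^q}\le n^{-\frac{\alpha\beta}{\alpha+\beta-1/q}+o(1)}.\tag{5}$$

*For all such $q,\alpha,\beta$, there are a measure and a star-shaped model class that satisfy the hypotheses and give equality in (5).*

### B. Relation to Existing Work

Uniform i.i.d. points are worst-case optimal up to a logarithmic factor for isotropic Sobolev classes [3]. For $L^2$-approximation in Hilbert spaces, suitably distributed i.i.d. points attain the optimal polynomial rate under a summability condition [6]. The surveys [7], [8] cover this area, and [3] singles out mixed smoothness as a poorly understood case.

In the uniform norm, the general bounds for least squares [9], [10] pass through $L^2$ and lose a power of $n$ on the classes in Theorem 3. The entropy bound of [11] concerns convex classes and optimal points, and it loses a factor $n$. Theorem 1 applies to arbitrary classes and to the given measure. We know of no earlier result giving the orders (3) and (4).

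Theorem 5 is a noiseless counterpart of the suboptimality of minimum contrast estimators [12]. For Besov classes, the transition between noisy and noiseless rates is determined in [13].

Several ingredients come from earlier work. Lemma 6 is the Occam argument [14], and Lemma 7 adapts the multistage Monte Carlo method of [15], [16]. Lemma 8 uses Fano's method (cf. [2]), but we use the resulting entropy estimate to prove an upper bound. The ordering argument in Section IV-A adapts the analysis of expander matrices in [17]. Tree-shaped vectors nearly annihilated by sparse random matrices appear in [18], and Section IV-B uses a multiscale version of that idea.

## II. Preliminaries

Logarithms are natural. Constants $c,C$ and implied constants may depend on fixed parameters, but never on the sample size. "With high probability" means with probability tending to one. We fix $\psi\in C^\infty(\mathbb R)$, supported in $[-1,1]$, with $0\le\psi\le1=\psi(0)$.

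For a fixed ground truth $f_0\in\mathcal F$, put

$$\mathcal F(\eta,\tau):=\{f\in\mathcal F:\ \mu(|f-f_0|>\eta)\le\tau\}.$$

**Lemma 6.** *Suppose that a deterministic set $\mathcal G\subset\mathcal F$ is covered by at most $e^H$ closed balls of radius $\rho$ in $C(\Omega)$. With probability at least $1-e^{H-n\tau}$, every interpolant of $f_0$ in $\mathcal G$ lies in $\mathcal F(2\rho,\tau)$.*

*Proof.* Suppose that the ball centered at $g$ contains an interpolant $f$. Then $A_g:=\{|g-f_0|>\rho\}$ contains no data site, and it contains $\{|f-f_0|>2\rho\}$. If $\mu(A_g)>\tau$, all sites miss $A_g$ with probability at most $e^{-n\tau}$. A union bound finishes the proof. □

Next, let $\mu$ be uniform on $[0,1]^d$. An *$N$-cell projection* is the $L^2$-orthogonal projection onto the piecewise polynomials on a grid of at most $N$ congruent boxes, with a fixed degree bound in each variable.

**Lemma 7.** *Let $P=\sum_\nu\omega_\nu P_\nu$, where the $P_\nu$ are $N$-cell projections with $PP_\nu=P_\nu$, and let $W\ge\max\{1,\sum_\nu|\omega_\nu|\}$. If $0<\eta\le1$ and $n\ge CW^2N\log(2N)\log(2/\eta)$, then*

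$$s_n^{\rm ave}(\mathcal F+\eta B_\infty)_{L^\infty}\le2\sup_{g\in\mathcal F}\|g-Pg\|_\infty+CW\eta.$$

*Proof.* Expand each $P_\nu$ in orthonormal Legendre polynomials on its cells. These are bounded by $C|I|^{-1/2}$ on a cell $I$, so $\|P\|_{\infty\to\infty}\le CW$.

Let $\widehat P$ be obtained by replacing all coefficients with empirical means over $m$ samples. For bounded $u$ and $m\ge N\log(2N)$, Bernstein's inequality and a union bound over the coefficients of each $P_\nu$ give

$$\mathbf E\|(\widehat P-P)u\|_\infty\le CW\sqrt{N\log(2N)/m}\,\|u\|_\infty.$$

Choose $m\asymp W^2N\log(2N)$ so that the right side is at most $\frac12\|u\|_\infty$.

For $f\in\mathcal F+\eta B_\infty$, set $g_0=0$ and $g_{t+1}=g_t+\widehat P(f-g_t)$, using fresh samples at each step. Since $Pg_t=g_t$,

$$f-g_{t+1}=(f-Pf)-(\widehat P-P)(f-g_t).$$

Hence $\mathbf E\|f-g_t\|_\infty\le2\|f-Pf\|_\infty+2^{1-t}$. Take $t=\lceil\log_2(2/\eta)\rceil$. □

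## III. Main Results

Lemma 6 says that small entropy confines the large errors of an interpolant to a set of small measure. We now show that, if a stable estimator exists, small measure in turn forces small entropy. Theorem 1 follows by alternating the two statements.

**Lemma 8.** *Suppose that $s_m^{\rm ave}(\mathcal F+\eta B_\infty)_{L^\infty}\le\Lambda\eta$, where $0<\eta\le1\le\Lambda$. For $0<\tau\le1$, the set $\mathcal F(\eta,\tau)$ is covered by at most*

$$\exp\big(2m\tau\log(700m/\eta)\big)$$

*closed balls of radius $12\Lambda\eta$. If $m\tau<1/4$, its diameter is at most $12\Lambda\eta$.*

*Proof.* Let $f_1,\dots,f_M\in\mathcal F(\eta,\tau)$, $M\ge2$, have pairwise distances greater than $12\Lambda\eta$. Round $(f_j-f_0)/\eta$ toward zero to an integer-valued function $k_j$, with $k_j=0$ wherever $|f_j-f_0|\le\eta$.

The functions $\widetilde f_j=f_0+\eta k_j$ lie in $\mathcal F+\eta B_\infty$ and are more than $10\Lambda\eta$ apart. By Markov's inequality, some estimator has error at most $5\Lambda\eta$ with probability at least $3/4$ on each of them. It therefore identifies $j$ from $m$ samples of $\widetilde f_j$ with probability at least $3/4$.

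The samples of $\widetilde f_1$ and $\widetilde f_2$ coincide with probability at least $1-2m\tau$. Hence $\frac34+\frac34\le1+2m\tau$, that is, $m\tau\ge1/4$. This proves the last assertion.

Now let $J$ be uniform on $\{1,\dots,M\}$ and independent of the sites. The variable $k_J(x_i)$ is nonzero with probability at most $\tau$ and has at most $4/\eta$ nonzero values. Its Shannon entropy is thus at most $\tau\log(4e/(\tau\eta))$. The mutual information between $J$ and the data is at most the sum of these entropies. Fano's inequality and $m\tau\ge1/4$ give

$$\tfrac34\log M\le\log2+m\tau\log\frac{4e}{\tau\eta}\le m\tau\log\frac{256em}{\eta}.$$

A maximal separated set provides the covering. □

### A. Proof of Theorem 1

*Proof.* Fix $f_0$. Let $\lambda=24\Lambda$, let $A$ be a large constant depending only on $\beta$, and put

$$\eta_j=\lambda^j\Big(\frac{AD\log n}{n}\Big)^\beta,\qquad\tau_j=\lambda^{-j(j-1)/(2\beta)},\qquad m_j=\lceil D\eta_j^{-1/\beta}\rceil.$$

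Then $\eta_j\ge n^{-\beta}$. Whenever $\eta_j\le1$, we have $m_j\le2n\lambda^{-j/\beta}/(A\log n)\le n$, and so

$$n\tau_{j+1}\ge\tfrac12A\,m_j\tau_j\log n.\tag{6}$$

Let $L$ be the first $j\ge0$ with $\eta_j>1$ or $m_j\tau_j<1/4$. By (6), one of these conditions holds as soon as $n\tau_{j+1}\le1$. Hence

$$L\le1+\sqrt{2\beta\log n/\log\lambda}.$$

For $j<L$, Lemma 8 covers $\mathcal F(\eta_j,\tau_j)$ by at most $e^{H_j}$ balls of radius $\eta_{j+1}/2$, where $H_j=2m_j\tau_j\log(700n^{1+\beta})$. If $A$ is large enough, (6) and $m_j\tau_j\ge1/4$ give

$$n\tau_{j+1}-H_j\ge(\beta+1)\log n.$$

The sets $\mathcal F(\eta_j,\tau_j)$ are deterministic, so we may apply Lemma 6 to all of them with the same sample. Since $\mathcal F(\eta_0,\tau_0)=\mathcal F$, every interpolant lies in $\mathcal F(\eta_L,\tau_L)$ with probability at least $1-Ln^{-\beta-1}$.

This set contains $f_0$. Its diameter is at most $12\Lambda\eta_L$, by Lemma 8 if $\eta_L\le1$ and trivially otherwise. Finally,

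$$12\Lambda\eta_L\le\lambda^2\eta_0\exp\sqrt{2\beta\log\lambda\log n},$$

and the exceptional event contributes at most $2Ln^{-\beta-1}\le C_\beta n^{-\beta}$ to the expectation. □

### B. Proof of Theorem 5

*Proof of the upper bound.* Put $\Gamma=\alpha+\beta-1/q$, and let $k_0$ be a power of two chosen below. Apply Lemma 6 with $H=k$ and $\tau=2k/n$ for all powers of two $k\ge k_0$. With probability at least $1-2e^{-k_0}$, the error $h=f-f_0$ of every interpolant satisfies

$$\mu(|h|>Ck^{-\alpha})\le2k/n\qquad\text{for all these }k.$$

Let $A=\{|h|>Ck_0^{-\alpha}\}$. Summing over level sets and using $\alpha q>1$ gives

$$\|h1_{A^c}\|_q\lesssim k_0^{1/q-\alpha}n^{-1/q}.$$

Put $m=\lfloor n/(4k_0)\rfloor$ and choose $k_0\asymp n^{(\beta-1/q)/\Gamma}$ with a sufficiently large constant. Then $\|h1_{A^c}\|_q\le m^{-\beta}$ and $m\asymp n^{\alpha/\Gamma}$.

Both $f_0$ and $f_0+h1_A$ now belong to $\mathcal F+m^{-\beta}B_q$. They agree on $m$ fresh sites with probability at least $1/2$. By the triangle inequality,

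$$\|h1_A\|_q\le4s_m^{\rm ave}(\mathcal F+m^{-\beta}B_q)_{L^q}.$$

Thus $\|h\|_q\le m^{-\beta+o(1)}$, which proves (5). □

*Proof of sharpness.* For each sufficiently large power of two $n$, put

$$\tau=n^{-\alpha/\Gamma},\quad k=\lceil2n\tau\rceil,\quad N=\lceil n^{3\beta q+5}\rceil,\quad K=\lceil k\log_2(N+1)\rceil,$$

and let $a=K^{-\alpha}$ and $b=n^{-3\beta}$. Then

$$K\le n,\qquad b\le a\le\tau^{\beta-1/q},\qquad(2k/N)^{1/q}\le bn^{-3/q}.\tag{7}$$

The $n$th *block* consists of $N$ *main atoms* of mass $\tau/N$ and $K$ *label atoms* of mass $n^{-3}$. Place the blocks disjointly in $(0,1]$, accumulating only at $0$, and give $0$ the remaining mass.

Choose a map $\omega\mapsto T(\omega)$ from $\{\pm1\}^K$ onto the sets of at most $k$ main atoms. Let $f_\omega$ equal $a$ on the main atoms outside $T(\omega)$, equal $b\omega$ on the label atoms, and vanish elsewhere. Let $\mathcal F$ consist of all $\theta f_\omega$, $0\le\theta\le1$, from all blocks. This class is compact and star-shaped. Only blocks with $K<\varepsilon^{-1/\alpha}$ matter for an $\varepsilon$-covering, so its logarithmic covering numbers are $O(\varepsilon^{-1/\alpha})$.

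With probability at least $1/3$, a sample of size $n$ contains at most $k$ main atoms of block $n$ and none of its label atoms. Some $f_\omega$ then interpolates $f_0=0$, and

$$\|f_\omega\|_q\ge a(\tau/2)^{1/q}=n^{-\alpha\beta/\Gamma-o(1)}.$$

By monotonicity, the resulting lower bound on $s_n^{\rm int}$ holds for all $n$.

It remains to verify the stable rate. Suppose that we observe $m$ samples of $g+v$, where $g\in\mathcal F$ and $\|v\|_q\le\eta=m^{-\beta}$. Let $\ell=C\log m$ with $C$ large. Output zero on the blocks with $m\tau<\ell$. By (7), this costs at most $2(\ell/m)^\beta$.

On each of the $O(\log m)$ other blocks, write $g=\theta f_\omega$ and output $\widehat\theta f_{\widehat\omega}$. Here $a\widehat\theta$ is the median of the observations on main atoms, clipped to $[0,a]$. The vector $\widehat\omega$ records the observed signs on label atoms and is arbitrary where there is no observation.

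At least two thirds of the main atoms carry values within $(4/\tau)^{1/q}\eta$ of $a\theta$. Except with probability $e^{-c\ell}$, the median has the same accuracy, and then $|\widehat\theta-\theta|\,\|f_{\widehat\omega}\|_q\le8\eta$. For the error in $\omega$ there are two cases.

- If $m<\ell n^3$, then (7) gives $\|f_\omega-f_{\widehat\omega}\|_q\le3b\le3(\ell/m)^\beta$.
- If $m\ge\ell n^3$, all label atoms are observed, except with probability $me^{-\ell}$. A sign can be wrong only where $|v|\ge\theta b$, so the label atoms contribute at most $2\eta$ to $\theta\|f_\omega-f_{\widehat\omega}\|_q$. If any sign is wrong, then $\theta bn^{-3/q}\le\eta$, and by (7) the main atoms contribute at most $\eta$.

Summing over the blocks gives expected error at most $m^{-\beta+o(1)}$. □

## IV. Discussion and Applications

We now prove Theorem 3. By Remark 4, formulas (3) and (4) are statements about $\mathbf E\varrho_n$. Throughout, $n$ is large.

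Both classes contain all signed sums of $2n$ disjoint bumps in the first variable, of height $cn^{-s}$ and $cn^{-r}$, respectively. Some bump contains no site, so choosing the signs at random gives the lower bounds on the averaged sampling numbers.

### A. Additive Models

Let $P_j$ project onto the piecewise polynomials of degree less than $s$ in $x^{(j)}$ on $N$ equal intervals, and let $P_0$ project onto the constants. Lemma 7 with $P=\sum_{j\ge1}P_j-(d-1)P_0$ and $N\asymp n/\log^2n$ gives

$$s_n^{\rm ave}(\mathcal A^s_d)_{L^\infty}\lesssim n^{-s}\log^{2s}n.$$

The mechanism behind (3) is as follows. A bump of height $a$ in one component covers about $na^{1/s}$ sites. At each of them it can be canceled by bumps of height $a/(d-1)$ in the other components. This cascade can continue until it has used up the sample. We make both directions of this picture precise.

*Proof of the upper bound in (3).* Fix $\epsilon\in(0,1)$ and put

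$$\lambda=\frac{d-1}{1-\epsilon},\qquad Q=\lceil4s^2/\epsilon\rceil,\qquad L=\big\lceil\sqrt{2s\log n/\log\lambda}\big\rceil.$$

For $0\le t\le L$, let $a_t=C_0\lambda^t(\log n/n)^s$ and $N_t=\lceil(\epsilon a_t/4)^{-1/s}\rceil$. Choose $C_0$ so large that

$$n/(2dQN_t)\ge(s+4)\lambda^{t/s}\log n.\tag{8}$$

Divide each of the $d$ coordinate intervals into $N_t$ equal *cells* of level $t$, and each cell into $Q$ equal *subcells*. Let $f\in\mathcal A^s_d$ vanish at all sites. The events used below do not depend on $f$.

*Normalization.* The logarithmic covering numbers of $\mathcal A^s_d$ at radius $\rho$ are $O(\rho^{-1/s})$ [19]. Let $\tau=1/(2Qd(d+2))$. By Lemma 6, $\mu(|f|>Cn^{-s})\le\tau$ except with probability $e^{-cn}$.

By Markov's inequality, there is a point $y$ such that $|f(y)|\le Cn^{-s}$ and, on each coordinate line through $y$, the set $\{|f|>Cn^{-s}\}$ has length at most $(d+2)\tau$. Replace $f_j$ by $f_j-f_j(y^{(j)})+f(y)/d$. This preserves $f$ and the Hölder seminorms. Now $|f_j|\le2Cn^{-s}$ outside a set of length $(d+2)\tau$.

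*Large cells.* Let $U_t$ be the set of cells of level $t$, in all coordinates $j$, on which $\max|f_j|\ge a_t$. On such a cell, $f_j$ is within $\epsilon a_t/4$ of a Taylor polynomial $p$ of degree less than $s$. The polynomial Markov inequality gives $|p'|\le2s^2N_t\max|p|$ there. Hence $|f_j|\ge(1-\epsilon)a_t$ on an entire subcell. The normalization then yields $|U_t|\le N_t/2$.

*Expansion.* Fix $t\ge1$, a set $U$ of $u\ge1$ subcells of level $t$, and a set $V$ of at most $\min\{\lambda^{t/s}u,N_{t-1}/2\}$ cells of level $t-1$. Some coordinate $j$ carries at least $u/d$ members of $U$. With probability at least $u/(2dQN_t)$, a site has its $j$th coordinate in a member of $U$ and no other coordinate in a member of $V$.

By (8), the probability that no site does so is at most $n^{-(s+4)\lambda^{t/s}u}$. For given $t$ and $u$, there are at most $n^{2\lambda^{t/s}u}$ pairs $(U,V)$. Except with probability $O(n^{-s-1})$, such a site therefore exists for all $t,U,V$.

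Suppose that $U_t\ne\emptyset$ and $|U_{t-1}|\le\lambda^{t/s}|U_t|$. Take for $U$ the subcells found above, one from each cell of $U_t$, and take $V=U_{t-1}$. At the resulting site, one component has modulus at least $(d-1)a_{t-1}$, while all the others have modulus less than $a_{t-1}$. This is impossible, since $f$ vanishes there.

Consequently, $U_L\neq\emptyset$ would imply $|U_0|>\lambda^{L(L+1)/(2s)}\ge n$, which is false. Thus

$$\|f\|_\infty\le da_L\lesssim(\log n/n)^s\exp\sqrt{2s\log\lambda\log n}.$$

Since $\epsilon$ is arbitrary, the upper bound follows. □

*Proof of the lower bound in (3).* Fix $\epsilon\in(0,1/4)$ and draw one more independent point $x_0$. Call two indices $i,i'\in\{0,\dots,n\}$ *$(j,h)$-close* if $|x_i^{(j)}-x_{i'}^{(j)}|\le2h$. For a set $S$ of indices, let

$$R_h(S)=\sum_{j=1}^d\big(|S|-\text{number of components of the $(j,h)$-closeness graph on }S\big).$$

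With high probability, the following three properties hold.

1. $R_h(S)\le(1+\epsilon)|S|$ whenever $|S|\le n^{1-\epsilon}$ and $h\le h^*:=n^{-1+\epsilon^2/2}$.
2. For $h\ge1/n$ and each $j$, every index is $(j,h)$-close to at most $nh\log n$ indices, including itself.
3. For $h_*:=1/(8e^3dn)$, the union of the $d$ closeness graphs has components of size at most $\log n$.

For the first property, it suffices to take $h=h^*$. If a set of size $t$ violates it, then the $d$ graphs on that set contain rooted forests with $\lfloor(1+\epsilon)t\rfloor+1$ edges in total. Choosing the set, the non-root vertices and their parents bounds the probability by

$$\binom{n+1}{t}2^{dt}(4h^*t)^{(1+\epsilon)t}\le\big(Cn^{-\epsilon^2(1-\epsilon)/2}\big)^t.$$

The sum over $t\ge1$ tends to zero. The second property holds because, with high probability, each of $n$ equal intervals receives $o(\log n)$ points. For the third, counting spanning trees bounds the probability of a connected set of size $t=\lceil\log n\rceil$ by $\binom{n+1}{t}t^{t-2}(4dh_*)^{t-1}=O(1/n)$.

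Assume these properties, and let

$$E=\sup\{f(x_0):f\in\mathcal A^s_d,\ f(x_1)=\dots=f(x_n)=0\}\le\varrho_n.$$

Apply the Hahn–Banach theorem in the normed space whose unit ball is $\mathcal A^s_d$. It gives numbers $c_0=1,c_1,\dots,c_n$ with

$$\Big|\sum_{i=0}^nc_if(x_i)\Big|\le E\qquad\text{for all }f\in\mathcal A^s_d.\tag{9}$$

Write $w(S)=\sum_{i\in S}|c_i|$. Let $\deg_h(i,S)$ count the coordinates $j$ in which $i$ is $(j,h)$-close to a member of $S$. We claim that, for $|S|\le n^{1-\epsilon}$ and $h\le h^*$,

$$(d-2-2\epsilon)\,w(S)\le CEh^{-s}+\sum_{i\notin S}\deg_h(i,S)|c_i|.\tag{10}$$

Order $S$ by decreasing $|c_i|$. Call $(i,j)$ *fresh* if $i$ is not $(j,h)$-close to an earlier member of $S$, and let $b_i$ count the $j$ for which $(i,j)$ is not fresh. The first vertex of each component is fresh. By property 1, the first $t$ numbers $b_i$ therefore sum to at most $(1+\epsilon)t$. Summation by parts gives $\sum_{i\in S}b_i|c_i|\le(1+\epsilon)w(S)$. Consider

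$$g(x)=\sum_{(i,j)\text{ fresh}}\operatorname{sgn}(c_i)\,\psi\big((x^{(j)}-x_i^{(j)})/h\big).$$

The bumps in each coordinate have disjoint supports, so $g\in Ch^{-s}\mathcal A^s_d$. Moreover, $c_ig(x_i)\ge(d-2b_i)|c_i|$ for $i\in S$, and $|g(x_i)|\le\deg_h(i,S)$ for $i\notin S$. Hence (9) implies (10).

Now let $1\le|S|\le n^{1-\epsilon}/3$ and $1/n\le h\le h^*$. Successively add to $S$ any index having degree at least two into the current set. Each addition raises $R_h$ by at least two. By property 1, the process stops before $2|S|$ additions, at a set $\overline S$. Let $S^+$ consist of $\overline S$ and all its neighbors. Property 2 and (10), applied to $\overline S$, give

$$|S^+|\le3dnh\log n\,|S|,\qquad w(S^+)\ge(d-1-2\epsilon)w(S)-CEh^{-s}.\tag{11}$$

Put $\lambda=d-1-3\epsilon$ and $L=\lfloor\sqrt{2s(1-2\epsilon)\log n/\log\lambda}\rfloor$. Suppose that $E\le c\lambda^Ln^{-s}$ with a small constant $c$. Start from $S_0=\{0\}$ and set $S_{t+1}=S_t^+$, using $h=\lambda^{(L-t)/s}/n$ at step $t$. Then $CEh^{-s}\le\epsilon\lambda^t$. By induction, (11) gives for all $t\le L$

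$$w(S_t)\ge\lambda^t,\qquad|S_t|\le(3d\log n)^L\lambda^{L(L+1)/(2s)}\le n^{1-2\epsilon+o(1)}.$$

Finally, apply (10) with $h=h_*$ to the union of the components in property 3 that meet $S_L$. The last sum in (10) vanishes, so $\lambda^L\lesssim En^s$. This is a contradiction if $c$ is small enough. Thus $\varrho_n\ge c\lambda^Ln^{-s}$ with high probability. Let $\epsilon\to0$. □

### B. Bounded Mixed Derivatives

In this subsection, $\ell=\log n$.

*Proof of the upper bounds.* Fix an integer $\kappa\ge1$. Let $Q_l$ be the univariate projection onto the piecewise polynomials of degree less than $r$ on $2^{\kappa l}$ equal intervals. With $Q_{-1}=0$, consider Smolyak's operator

$$P=\sum_{\mathbf l\in\mathbb N_0^d,\ |\mathbf l|_1\le p}\Delta_{\mathbf l},\qquad\Delta_{\mathbf l}=\bigotimes_{j=1}^d(Q_{l_j}-Q_{l_j-1}).$$

The coefficient of $\bigotimes_jQ_{l_j}$ in $P$ is the sum of $(-1)^{|\mathbf z|_1}$ over $\mathbf z\in\{0,1\}^d$ with $|\mathbf l+\mathbf z|_1\le p$. It vanishes unless $p-d<|\mathbf l|_1\le p$. Since the univariate spaces are nested, Lemma 7 applies with $N=2^{\kappa p}$ and $W\lesssim(p+1)^{d-1}$.

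Taylor's theorem, used in one variable at a time, gives $\|\Delta_{\mathbf l}g\|_\infty\lesssim2^{-r\kappa(|\mathbf l|_1-d)}$ for $g\in\mathcal M^r_d$. Hence, uniformly in $\kappa$,

$$\|g-Pg\|_\infty\lesssim(p+1)^{d-1}2^{-r\kappa(p+1-d)}.$$

For $\eta\in[n^{-r},1]$, take $p=d-1+\lceil\log_2(1/\eta)/(r\kappa)\rceil$. Lemma 7 yields (1) with

$$\beta=r,\qquad\Lambda\lesssim(1+\ell/\kappa)^{d-1},\qquad D\lesssim2^{d\kappa}\ell^{2d}.$$

The choice $\kappa=1$ gives $s_n^{\rm ave}(\mathcal M^r_d)_{L^\infty}\lesssim n^{-r}\ell^C$. The choice $\kappa=\lceil\sqrt\ell\rceil$ gives $\Lambda\lesssim\ell^{(d-1)/2}$ and $D=e^{O(\sqrt\ell)}$. Theorem 1 then gives the upper bound in (4). □

*Proof of the lower bound in (4).* We construct a function that vanishes at all sites. Fix $\delta\in(0,1/5)$ and put

$$k=\lceil\sqrt\ell\log\ell\rceil,\qquad Q=\Big\lfloor\frac{\delta\ell}{dk}\Big\rfloor,\qquad J=Q^{d-1},\qquad L=\Big\lfloor\sqrt{2r(1-5\delta)\ell/\log J}\Big\rfloor.$$

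Let $w=n^{-1+\delta}$, and let $N_u=ne^{2\sqrt\ell}J^{-u/r}$ for $0\le u\le L$. Note that $N_u=n^{1+o(1)}$ and $\log J=(\frac{d-1}2+o(1))\log\ell$.

*Peaks.* A *state* $(z,u,\nu)$ consists of a point $z$, a level $u\in\{0,\dots,L\}$ and an orientation $\nu\in\{1,2\}$. It has $J$ boxes centered at $z$, indexed by $(\gamma_j)_{j\ne\nu}\in\{0,\dots,Q-1\}^{d-1}$, with half-widths

$$h_j=2^{-k\gamma_j}\quad(j\ne\nu),\qquad h_\nu=2^{k|\gamma|_1}/N_u\le w.$$

Each box has volume $2^d/N_u$, and two distinct boxes meet in volume at most $2^{d-k}/N_u$. The *peak* of the state is

$$\phi(x)=\frac1J\sum_\gamma\prod_{j=1}^d\psi\big((x^{(j)}-z^{(j)})/h_j\big).$$

It satisfies $0\le\phi\le1=\phi(z)$, and its derivatives of order at most $r$ in each variable are $O(N_u^r)$.

*Paths.* A *step* moves from a state to a data site in one of its boxes and switches the orientation. The step is *ordinary* if $u\ge1$ and the site lies in exactly one box, and then the level drops by one. Otherwise the step is *exceptional*, and the level is unchanged. A *path* is a possibly empty sequence of steps through distinct sites.

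From any fixed state, the expected number of ordinary steps is at most $2^dJ^{1+u/r}$. The expected number of exceptional steps is at most $2^dJe^{-2\sqrt\ell}$ if $u=0$, and at most $2^{d-k}J^{2+L/r}$ otherwise. Both bounds are below $e^{-\sqrt\ell}$.

Weight each path by a factor $\frac12e^{\sqrt\ell}$ for every exceptional step. The sites on a path are distinct, hence independent, so expectations can be bounded by integrating one step at a time. By induction on the maximal length, the expected total weight of the paths from a fixed state of level $u$ is at most $K_u$, where

$$K_0=2,\qquad K_u=2+2^{d+1}J^{1+u/r}K_{u-1}.$$

In particular,

$$K_u\le K_L\le J^{L^2/(2r)+O(L)}\le n^{1-5\delta+o(1)}.\tag{12}$$

Fix a starting state, an orientation $\nu$ and an interval $I$ of length at most $3w$. Consider the nonempty paths that end with orientation $\nu$ at a site whose $\nu$th coordinate is in $I$. The boxes of the preceding state lie in a slab of width $2w$ in the *other* orientation. Hence the expected number of these paths is at most

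$$K_L\cdot n\cdot2w\cdot3w\le n^{-2\delta}.\tag{13}$$

The same bound holds if $I$ depends on the earlier points of the path.

*Three properties.* Fix $z_0\in[0,1]^d$, and call the paths from $(z_0,L,1)$ *rooted*. A site is a *$\nu$-center* if some rooted path ends there with orientation $\nu$. Put $T=L+\lceil3\sqrt\ell\rceil$ and $R=\lceil2/\delta\rceil$. With high probability:

1. All rooted paths have length at most $T$.
2. The final boxes of a nonempty rooted path contain no earlier point of that path, including $z_0$.
3. For each $\nu$ and each grid interval $I=[jw,(j+1)w)$, at most $2R$ of the $\nu$-centers have their $\nu$th coordinate in $I$.

The first property follows from the weighted bound (12), since a path has at most $L$ ordinary steps. The second follows from (13), applied for each of the at most $T$ earlier positions.

Suppose that the first property holds and the third fails for $\nu$ and $I$. Let $I'$ be $I$ enlarged by $w$ on each side. Say that a point lies *over* an interval if its $\nu$th coordinate belongs to it. Start with $V=\{z_0\}$ and repeat the following operation. Choose a $\nu$-center over $I$ outside $V$, and a rooted path to it. Take the part of that path after its last visit to $V$, and stop it at the first site of orientation $\nu$ over $I'$. Add the sites of this piece to $V$.

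Only the first and last sites of a piece can lie over $I$. Indeed, for any other site over $I$, either it or its predecessor has orientation $\nu$ and lies over $I'$, so the piece would have stopped there. The operation can therefore be performed $R$ times.

We obtain $R$ paths with disjoint sets of new sites, each of the kind counted in (13). Given the earlier pieces, there are at most $2(L+1)(RT+1)$ starting states for the next. By independence, the expected number of such configurations is at most

$$\big(2(L+1)(RT+1)n^{-2\delta}\big)^R\le n^{-3}.$$

A union bound over $\nu$ and $I$ proves the third property.

*The function.* Assume all three properties. Let $\phi_\pi$ be the peak of the final state of a rooted path $\pi$. Define

$$a_\emptyset=N_L^{-r},\qquad a_{(\pi,i)}=-a_\pi\phi_\pi(x_i),\qquad f=\sum_\pi a_\pi\phi_\pi,$$

where $(\pi,i)$ denotes the extension of $\pi$ by $x_i$.

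At a site $x_i$, the term of each path $(\pi,i)$ cancels the term of $\pi$. All other terms vanish there, by the definition of a step and by property 2. Thus $f(x_i)=0$ for all $i$. Property 2 also gives $f(z_0)=N_L^{-r}$.

An ordinary step divides $|a_\pi|$ by at least $J$, and an exceptional step does not increase it. Hence $|a_\pi|\le N_u^{-r}$ at level $u$, so the relevant derivatives of each term $a_\pi\phi_\pi$ are $O(1)$.

It remains to count overlaps. Fix $x$, and consider the rooted paths of length $t$ whose final boxes contain $x$. Their orientations are determined by $t$. By property 3, there are at most $6R$ choices for the last site, then at most $6R$ for its predecessor, and so on. At most $(6R)^{T+1}=e^{O(\sqrt\ell)}$ terms therefore overlap at any point. We conclude that $f\in e^{O(\sqrt\ell)}\mathcal M^r_d$, and

$$\varrho_n\ge n^{-r}J^Le^{-O(\sqrt\ell)}=n^{-r}\exp\Big((1+o(1))\sqrt{(1-5\delta)\,r(d-1)\,\ell\log\ell}\Big).$$

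Letting $\delta\to0$ completes the proof of Theorem 3. □

## V. Conclusion and Future Work

We have compared arbitrary interpolation with the best stable use of noiseless i.i.d. data. In the uniform norm, interpolation loses at most a subpolynomial factor for every model class. Additive models and mixed smoothness classes show that this factor can exceed every power of $\log n$. In $L^q$ with $q<\infty$, the loss can be polynomial, with the sharp exponent given by Theorem 5.

Our upper bounds cover minimum-norm interpolation whenever $\mathcal F$ is the unit ball of a normed space. Our lower bounds concern the worst interpolant. They leave open whether a natural selection rule among interpolants does better for each fixed target. It also remains open whether convexity improves the exponent in (5).
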